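\documentclass[12pt,a4paper,oneside,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Short Proof of the $NP/CLP$ Equivalence]{A Short Proof of the $NP/CLP$ Equivalence: Sign Patterns in Place of Extreme Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Peng, Yue and Li showed that all $l_p$-minimal solutions of an underdetermined system $Ax=b$ are sparsest solutions once $p>0$ is small enough. We prove this in a few lines, without extreme points, linear independence or strict concavity, by observing that the $l_p$-minimality of a solution depends only on its signs.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Let $A$ be a real $m\times n$ matrix with $m<n$, and let $b$ be a nonzero vector in its range. The sparsest representations of $b$ by the columns of $A$ are the solutions of
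\begin{equation}
(P_0)\hspace{15mm}\min_x\|x\|_0\ \ \text{subject to}\ \ Ax=b,
\end{equation}
where $\|x\|_0$ is the number of indices $i$ with $x_i\neq0$. This problem is NP-hard \cite{natarajan}. Writing $\|x\|_p^p=\sum_i|x_i|^p$, we have for each fixed $x$
\begin{equation}\label{limit}
\lim_{p\to0^+}\|x\|_p^p=\|x\|_0,
\end{equation}
which suggests replacing $(P_0)$ by the continuous problem
\begin{equation}
(P_p)\hspace{15mm}\min_x\|x\|_p^p\ \ \text{subject to}\ \ Ax=b
\end{equation}
with $0<p\leq1$. Peng, Yue and Li \cite{peng} proved that below a threshold $p(A,b)>0$ every solution of $(P_p)$ is a solution of $(P_0)$, and called this the $NP/CLP$ equivalence. In contrast with results based on the null space constant (see, e.g., \cite{chen}), the sparsest solution need not be unique. The difficulty is that the minimizer may move with $p$, while the limit (\ref{limit}) is not uniform in $x$.

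All earlier proofs known to us meet this difficulty by confining the minimizers to a finite set. In \cite{peng} this is the set of extreme points of an auxiliary polytope, reached through an a priori bound, the projection theorem for polyhedra and Bauer's maximum principle. The same route is taken in the recent work \cite{nakhleh} on neural networks. Vertex arguments had already given closely related equivalences in \cite{leahy,bradley,rinaldi,lethi}, and especially in the work of Fung and Mangasarian \cite{fung} on bounded systems. The shortest version we know is that of Li, Zhang, Cui and Peng \cite[Section 3]{li}. It is written for another penalty but applies equally to $(P_p)$, and it has three steps.
\begin{enumerate}
\item[(i)] By strict concavity along null vectors of $A$, the columns used by a minimizer are linearly independent (see also \cite{ge,woodworth}).
\item[(ii)] Only finitely many solutions of $Ax=b$ use independent columns.
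\item[(iii)] On this finite set the penalty converges uniformly to the $l_0$-norm.
\end{enumerate}

We show that the minimizers need not be located or counted at all. Steps (i) and (ii) can be replaced by one application of the definition of concavity, which shows that minimality depends only on signs. It then suffices to test one arbitrarily chosen vector of each sign pattern. The passage to the limit in (iii) is taken over from the works above, and the concavity principle involved is classical (Remark \ref{classical}). Our contribution is to combine them through sign patterns, which we have not seen done elsewhere.

Section 2 contains the only lemma. Section 3 deduces the theorem and then discusses the threshold and the scope of the argument. Section 4 concludes.

Throughout, $x\in\mathbb{R}^n$ is called \emph{feasible} if $Ax=b$. Its \emph{sign pattern} is the vector $\sgn x=(\sgn x_1,\dots,\sgn x_n)^T\in\{-1,0,1\}^n$, where $\sgn0=0$. Inequalities between vectors are read componentwise.

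\section{\textbf{Preliminaries: Sign Patterns of Solutions to $(P_p)$}}

This section shows that feasible vectors with a common sign pattern either all solve $(P_p)$ or all fail to.

\begin{lemma}\label{signs}
Let $0<p\leq1$. If $x$ solves $(P_p)$, then so does every feasible $y$ with $\sgn y=\sgn x$.
\end{lemma}

\begin{proof}
Since $y_i=0$ whenever $x_i=0$, there is $t\in(0,1)$ with $t|y_i|\leq|x_i|$ for all $i$. The vector $w=(x-ty)/(1-t)$ is feasible, and $|x_i|=t|y_i|+(1-t)|w_i|$ because $x_i$ and $y_i$ have the same sign. By the concavity of $s\mapsto s^p$ on $[0,\infty)$ and the minimality of $x$,
\[
\|x\|_p^p\ \geq\ t\|y\|_p^p+(1-t)\|w\|_p^p\ \geq\ t\|y\|_p^p+(1-t)\|x\|_p^p .
\]
Hence $\|y\|_p^p\leq\|x\|_p^p$.
\end{proof}

\begin{remark}\label{classical}
This computation is the standard reason why a concave function that attains its minimum on a relatively open convex set is constant there; compare \cite[Theorem 32.1]{rockafellar}.
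\end{remark}

\section{\textbf{Main Result: Solutions to $(P_p)$ Solve $(P_0)$ for Small $p$}}

We can now prove the main theorem of \cite{peng}.

\begin{theorem}\label{main}
There is $p(A,b)>0$ such that, for all $p$ with $0<p<p(A,b)$, each solution of $(P_p)$ is a solution of $(P_0)$.
\end{theorem}

\begin{proof}
Let $z$ be a feasible vector with the fewest nonzero entries, and call a feasible $y$ \emph{bad} if $\|y\|_0>\|z\|_0$. For each sign pattern that occurs among bad vectors, choose one bad vector with that pattern. The chosen vectors form a set $Y$ of at most $3^n$ elements, so by (\ref{limit}) there is $p(A,b)\in(0,1]$ such that
\begin{equation}\label{test}
\|y\|_p^p>\|z\|_p^p\quad\text{for all }y\in Y
\end{equation}
whenever $0<p<p(A,b)$. For these $p$ no member of $Y$ solves $(P_p)$. By Lemma \ref{signs}, no bad vector does.
\end{proof}

The proof is complete at this point. The following two remarks record what else it gives.

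\begin{remark}
The proof yields a threshold of the same form as the one in \cite{peng}. Let $k=\|z\|_0$ and $R=\max_i|z_i|$, and choose $\rho\in(0,R)$ such that all nonzero entries of the members of $Y$ have modulus at least $\rho$. Then $\|y\|_p^p\geq(k+1)\rho^p$ for $y\in Y$, while $\|z\|_p^p\leq kR^p$. By (\ref{test}) we may therefore take
\begin{equation}
p(A,b)=\min\left\{1,\ \frac{\ln(k+1)-\ln k}{\ln R-\ln\rho}\right\}.
\end{equation}
\end{remark}

\begin{remark}\label{general}
Let $\Omega=\{x:Hx\leq g\}$ be any nonempty polyhedron. For $0<p\leq1$ let $\varphi_p:[0,\infty)\to\mathbb{R}$ be concave, with $\varphi_p(0)=0$ and $\lim_{p\to0^+}\varphi_p(s)=1$ for each $s>0$. Then, for all small $p$, every minimizer of $\sum_i\varphi_p(|x_i|)$ over $\Omega$ minimizes $\|x\|_0$ over $\Omega$.

To see this, read ``feasible'' as ``in $\Omega$'', and take the pair $(\sgn x,\sgn(g-Hx))$ as the pattern of $x$. There are still finitely many patterns. In Lemma \ref{signs} we can choose $t$ so that also $t(g-Hy)\leq g-Hx$, and then $w\in\Omega$ because
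\[
(1-t)(g-Hw)=(g-Hx)-t(g-Hy)\geq0.
\]
The rest of both proofs carries over with $\varphi_p(s)$ in place of $s^p$. For comparison, \cite{lethi} allows an additional term in the objective. It obtains the conclusion for \emph{some} minimizer under general concave penalties, and full equivalence for the capped-$l_1$ and SCAD penalties by exact penalty methods.

In this generality the minimizers cannot be confined to a finite set. Take $\Omega=\{x\in\mathbb{R}^2:1\leq x_1+x_2\leq2\}$ and $\varphi_p(s)=\min\{1,s/p\}$. On $\Omega$ the objective is at least $\min\{1,(|x_1|+|x_2|)/p\}=1$, so the whole segment $[1,2]\times\{0\}$ is optimal for every $p\leq1$. Thus the proof above does not use steps (i) and (ii) implicitly.
\end{remark}

The next example shows that the test (\ref{test}) can give the best possible threshold.

\begin{example}
Let $c>2$ and
\[
A=\begin{pmatrix}c&0&1\\0&c&1\end{pmatrix},\qquad b=(c,c)^T.
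\]
The feasible vectors are $x(s)=(1-s,1-s,cs)^T$ with $s\in\mathbb{R}$, and the only sparsest one is $z=x(1)$, for which $\|z\|_p^p=c^p$. The bad patterns correspond to $s<0$, $s=0$, $0<s<1$ and $s>1$. Choosing $s=-1,0,\frac12,2$, we find that $\|y\|_p^p$ takes the values
\[
2^{p+1}+c^p,\qquad 2,\qquad 2^{-p}(2+c^p),\qquad 2+(2c)^p
\]
on $Y$. If $c^p<2$, then $p<1$ and all four values exceed $c^p$. Hence $p(A,b)=\ln2/\ln c$ is admissible. No larger constant is: $(P_p)$ always has a solution, since its objective is continuous and coercive, and for $c^p>2$ that solution cannot be $z$, since $x(0)$ does better. Letting $c\to\infty$ shows that no threshold depending only on $m$ and $n$ exists.

The example also shows an advantage of needing no a priori bound. Remark 1 of the arXiv version of \cite{peng} places the solutions of $(P_p)$ in the $l_\infty$ ball of radius $n\|A^T(AA^T)^{-1}b\|_\infty$. For $c=4$ we have $A^T(AA^T)^{-1}b=\frac19(8,8,4)^T$, so this radius is $8/3$, whereas the solution for $p<\frac12$ is $(0,0,4)^T$. That radius must therefore be enlarged, although the theorem is unaffected.
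\end{example}

\section{\textbf{Conclusions}}

The $NP/CLP$ equivalence follows from the limit (\ref{limit}) and the fact that $l_p$-minimality is a property of sign patterns, of which there are finitely many. The proof needs no polytope theory, compactness, linear independence or strict concavity, and for that reason it extends to all concave approximations of the $l_0$-norm over arbitrary polyhedra. As in \cite{peng}, the resulting threshold is defined through a set that may be exponentially large, and we make no claim that it can be computed efficiently.

\end{document}
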